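# The optimal accuracy of deterministic difference schemes for subgradients of convex functions in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bundle-Gradient Sampling (B-GS) method of Maleknia and Shamsi is reported to tolerate gradients obtained from difference formulas. This paper determines what such formulas can guarantee without randomness. The task is to compute, from exact values of a 1-Lipschitz convex function on $\mathbb R^n$, a vector that satisfies the subgradient inequality on the unit ball up to an error $\delta$. For every fixed $n\ge2$, we prove the following as $\delta\to0$.

(i) The deterministic worst-case number of evaluations is $\Theta\big(\sqrt{\log(1/\delta)}\big)$.

(ii) With a fixed number $N\ge10n^2$ of evaluations per round, the optimal number of rounds is $(1+o(1))\sqrt{2(n-1)\log(1/\delta)/\log N'}$, where $N/(6n^2)\le N'\le N+1$.

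(iii) The same bounds hold for approximating a subgradient from directional derivatives in $\mathbb R^{n+1}$. Four directional derivatives are known to give an exact subgradient in the plane, but no deterministic scheme with a bounded number of them does so in dimension three or more.

We also give a planar example on which the implemented B-GS method with forward differences stops far from the minimum, with probability close to one for large samples and small difference steps.

## 1 Introduction

We are concerned with the first-order information needed to solve

$$\min f(x)\quad\text{s.t.}\quad x\in\mathbb R^n,$$

where $f$ is convex and Lipschitz, and only its values can be computed. A bundle method models $f$ by a maximum of linearizations. To be useful, each linearization must stay below $f$, up to a small error, on the region being searched. We ask how many values of $f$ one such linearization costs.

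Gradient Sampling (GS) methods [3] collect gradients at random points. At such points difference quotients are reliable: a forward difference with a small enough step has arbitrarily small expected error. Related facts underlie the nonderivative GS method of Kiwiel [7] and the separation oracle of Lee, Sidford and Vempala [9]. Maleknia and Shamsi [10] combined sampling with a bundle method and observed experimentally that their B-GS method works with forward differences. However, B-GS also takes gradients at its current and trial points. These come from a quadratic subproblem and can lie exactly on a kink.

Much less is known without randomness. Khan and Yuan [6] proved that four directional derivatives determine a subgradient of a function of two variables, and showed that their construction does not extend directly to three. Audet and Hare [1] reconstruct polyhedral subdifferentials from directional derivatives in dimension at most two, or when there are at most three vertices. Discrete gradients [2] and lexicographic derivatives [12] reach subgradients through limits along widely separated scales. The oracle reductions in [4] give deterministic procedures whose cost is polynomial in $n$ and $\log(1/\delta)$.

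Recent lower bounds concern other tasks. For convex minimization from exact values, Kerger [5] and Zhang et al. [17] obtained bounds nearly quadratic in $n$, which nearly match the method of Protasov [14]. Kornowski [8] proved an exponential deterministic bound for finding stationary points of nonconvex functions. These results do not determine how the cost of one subgradient depends on its accuracy, and we know of no earlier result that does.

In this paper, we determine that dependence in every fixed dimension $n\ge2$. For fixed $N$, every deterministic scheme with $r$ rounds of $N$ evaluations has worst-case error at least

$$(N+1)^{-(1+o(1))\,r^2/(2(n-1))}\qquad(r\to\infty).$$

The points may be placed anywhere, and the values may be combined in any nonlinear way. Conversely, for $N\ge10n^2$ we construct a scheme that attains this expression with $N/(6n^2)$ in place of $N+1$. Thus the number of correct digits grows quadratically with the number of rounds, whereas coordinatewise bisection gains digits linearly.

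The faster rate uses the freedom exploited by aggregation in bundle methods: the output only has to approximate a convex combination of nearby subgradients. All our bounds assume exact function values. They concern the computation of one linearization, and are not lower bounds for minimization.

Section 2 fixes the model. Section 3 describes the scheme, and Section 4 bounds its error. Section 5 proves the lower bound and can be read directly after Section 2. Section 6 returns to the B-GS method, and Section 7 contains closing remarks.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B(x,\varepsilon)$ for a closed ball, and $e_1,e_2,\dots$ for the coordinate vectors. Let $\mathcal F_n$ be the class of convex 1-Lipschitz functions on $\mathbb R^n$, and put $\partial f(U):=\bigcup_{x\in U}\partial f(x)$. Taking the origin as the current point, we measure the quality of $g\in\mathbb R^n$ by

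$$\operatorname{err}(g,f):=\max_{\|y\|\le1}\{f(0)+\langle g,y\rangle-f(y)\}\ \ge0 .$$

An *$(r,N)$-scheme* is a deterministic procedure with at most $r$ rounds. In each round it chooses at most $N$ points, as an arbitrary function of the earlier answers, and receives the exact function values there. It then returns a vector $g$. We define

$$E_n(r,N):=\inf_{\text{schemes}}\ \sup_{f\in\mathcal F_n}\operatorname{err}(g,f).$$

The directional derivative $f'(0;\cdot)$ is the support function $\sigma_K(x):=\max_{\xi\in K}\langle\xi,x\rangle$ of $K=\partial f(0)$. Every nonempty compact convex $K\subset B(0,1)$ arises in this way. For schemes that evaluate $\sigma_K$, we therefore define

$$D_n(r,N):=\inf_{\text{schemes}}\ \sup_{K}\operatorname{dist}(g,K),$$

where $K$ ranges over these subsets of $\mathbb R^n$. The mean value theorem gives $E_1(1,2)=0$, and [6] gives $D_2(1,4)=0$. The next lemma links the two problems.

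**Lemma 1.** *Let $K\subset B(0,1)\subset\mathbb R^{n+1}$ be nonempty, compact and convex, and let $f(y):=\sigma_K(1,y)$. Then $f\in\mathcal F_n$, and for every $g\in\mathbb R^n$,*

$$\operatorname{dist}\big((f(0),g),K\big)\le3\operatorname{err}(g,f).$$

*Proof.* The first claim is clear. The function $\phi:=\sigma_K-\langle(f(0),g),\cdot\rangle$ is sublinear, $\phi(1,0)=0$, and $\phi(1,y)\ge-\operatorname{err}(g,f)$ for $\|y\|\le1$. Hence, for $\|(s,y)\|\le1$,

$$\phi(s,y)\ge\phi(s+2,y)-\phi(2,0)=(s+2)\,\phi\Big(1,\frac y{s+2}\Big)\ge-3\operatorname{err}(g,f).$$

The distance in question is the maximum of $-\phi$ on the unit ball. ∎

We use two standard facts (see [4, 15]).

- If two parallel hyperplane sections of a convex set have volume at least $V$, so does the section midway between them. This follows from the Brunn–Minkowski inequality.
- On a nonempty polyhedron containing no line, a linear function that is bounded above attains its maximum at a vertex $z$. The polyhedron lies in $z$ plus the cone generated by the edges leaving $z$.

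## 3 The presented Refinement-Secant (R-S) scheme

Fix $n\ge2$, $f\in\mathcal F_n$, a budget of $r$ rounds, $N\ge10n^2$, and a radius $\varepsilon>0$. Set

$$M:=\Big\lfloor\frac N{2n^2}\Big\rfloor-3\ \ge\ \max\Big\{2,\frac N{6n^2}\Big\},\qquad \kappa:=\frac1{2n},\qquad \omega:=\frac{\kappa}{24n}.$$

The scheme keeps $d+1$ small balls whose subgradients are near the vertices of a $d$-dimensional simplex. An error parallel to this simplex is harmless, because it can be absorbed into the weights of a convex combination. The transverse error is reduced by a secant step, whose contraction factor is the relative uncertainty of the vertices. We reduce that uncertainty geometrically, so the contraction factors themselves decrease geometrically. If a secant step is impossible, we find a new vertex and increase $d$.

### 3.1 Enclosing slopes by difference quotients

Let $U$ be an open ball and $b\ne0$. A compact interval $I$ *encloses $b$ on $U$* if $\langle\xi,b\rangle\in I$ for every $\xi\in\partial f(U)$. For $h>0$ and $x,x\pm hb\in U$, consider the quotients

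$$\alpha:=\frac{f(x)-f(x-hb)}h,\qquad\beta:=\frac{f(x+hb)-f(x)}h.\tag{1}$$

By convexity, $\alpha\le\beta$, and both belong to every interval enclosing $b$ on $U$. For $\xi\in\partial f(y)$, the number $\langle\xi,b\rangle$ lies between the corresponding quotients at $y$. Since $f$ is 1-Lipschitz, it follows that

$$\alpha-2\rho/h\le\langle\xi,b\rangle\le\beta+2\rho/h\qquad\text{if }\|y-x\|\le\rho,\tag{2}$$

$$\langle\xi,b\rangle\ge\beta-2\rho/h\qquad\text{if }\|y-x-hb\|\le\rho.\tag{3}$$

For a continuous increasing function $\psi$, the *$\psi$-length* of $[s,t]$ is $\psi(t)-\psi(s)$.

**Lemma 2.** *Suppose that $I$ encloses $b$ on $U$ and has $\psi$-length at most $L$, where $L>0$. From the values of $f$ at $M+3$ equally spaced points of $U$ on a line parallel to $b$, one can select one of these points $x$ and an interval $I'\subset I$ of $\psi$-length at most $L/M$ that encloses $b$ on a known ball $U'\subset U$ centered at $x$.*

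*Proof.* The $M+2$ consecutive quotients are nondecreasing and lie in $I$. Two adjacent ones therefore bound an interval of $\psi$-length at most $L/(M+1)$. Apply (2) at their common point with a sufficiently small $\rho$, and intersect the resulting interval with $I$. ∎

We call this operation a *refinement*. Unless stated otherwise, $\psi(t)=t$. Shrinking a ball preserves all earlier enclosures, so different directions can be treated at nested scales, as in [2, 12].

### 3.2 The state and the secant correction

A *state* consists of an integer $d\in\{0,\dots,n\}$, a basis $b_1,\dots,b_n$, open balls $U_0,\dots,U_d\subset B(0,\varepsilon)$, integers $\lambda_1,\dots,\lambda_d\ge0$, a number $\eta>0$, and known intervals with the following properties. Coordinates may be renumbered.

**(S1)** $\operatorname{span}(b_1,\dots,b_d)=\operatorname{span}(e_1,\dots,e_d)$, and $b_j-e_j$ lies in this subspace for $j>d$.

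**(S2)** For $j>d$, one interval $I_j$ of length at most $\eta$ encloses $b_j$ on all the balls.

**(S3)** For $0\le a\le d$ and $1\le i\le d$, an interval $I_{ai}$ of length at most $\omega M^{-\lambda_i}$ encloses $b_i$ on $U_a$.

**(S4)** Each $a\in\{1,\dots,d\}$ has a parent $\pi(a)<a$, and for $1\le i\le d$,

$$|p-p'-\mathbf 1_{a=i}|\le\kappa\qquad\text{for all }p\in I_{ai},\ p'\in I_{\pi(a)i}.$$

Refinements preserve these properties. Initially $d=0$, $b_j=e_j$, $U_0=\operatorname{int}B(0,\varepsilon)$, $I_j=[-1,1]$ and $\eta=2$.

Let $c_{ai}$ be the midpoint of $I_{ai}$. Put $\lambda:=\min_i\lambda_i$ if $d\ge1$ and $\lambda:=r^2$ if $d=0$. The target for the next round is

$$\eta^+:=M^{-\lambda}\eta .$$

**Lemma 3.** *Let $j>d$ and $z_0,\dots,z_d\in I_j$. The system*

$$z_a=\tau_0+\sum_{i=1}^d\tau_ic_{ai},\qquad a=0,\dots,d,$$

*has a unique solution. Put $b_j':=b_j-\sum_{i=1}^d\tau_ib_i$. Then, for every $a$ and every $\xi\in\partial f(U_a)$,*

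$$\big|\langle\xi,b_j'\rangle-\tau_0-(\langle\xi,b_j\rangle-z_a)\big|\le\frac{\kappa}{24}\,\eta^+.\tag{4}$$

*Proof.* Subtract equation $\pi(a)$ from equation $a$ for each $a\ge1$. This gives a system for $\tau_1,\dots,\tau_d$, and equation $0$ then determines $\tau_0$.

By (S4), the matrix of this system differs from the identity by a matrix with absolute row sums at most $n\kappa=1/2$. The right-hand sides have modulus at most $\eta$. Hence the solution is unique, and $|\tau_i|\le2\eta$ for $i\ge1$.

The left side of (4) equals $\big|\sum_i\tau_i(\langle\xi,b_i\rangle-c_{ai})\big|$. By (S3), this is at most $n\omega M^{-\lambda}\eta=\kappa\eta^+/24$. ∎

### 3.3 Regular rounds and the success condition

Suppose that $1\le d<n$, and choose $i$ with $\lambda_i=\lambda$. In each $U_a$, evaluate $f$ at the $M+3$ points needed to refine $I_{ai}$. In the same round, evaluate $f(x\pm hb_j)$ for each of these points $x$ and each $j>d$, where $h$ is small enough to stay in $U_a$. This uses at most $n(M+3)(2n-1)\le N$ values. Let $x_a$ be the point selected by Lemma 2.

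If $d=0$, we instead take $x_0=0$ and evaluate $f$ at $0$ and at the points $\pm hb_j\in U_0$.

Let $\alpha_{aj}\le\beta_{aj}$ be the quotients (1) at $x_a$ in direction $b_j$, and set

$$\Delta:=\max_{0\le a\le d,\ j>d}(\beta_{aj}-\alpha_{aj}).$$

The round is *successful* if $\Delta<\eta^+/2$.

In that case, use (2) to shrink each ball around $x_a$ until two conditions hold: the refined interval for $b_i$ is valid, and each $b_j$ with $j>d$ is enclosed by a subinterval of $I_j$ of length at most $\eta^+/2$. For each $j>d$, apply Lemma 3 in the old state, with the midpoints of these subintervals as the $z_a$. By (4), on all the new balls,

$$|\langle\xi,b_j'\rangle-\tau_0|\le\frac{\eta^+}4+\frac{\kappa\eta^+}{24}\le\frac{\eta^+}2 .$$

We replace $b_j$ by $b_j'$, $I_j$ by $[\tau_0-\eta^+/2,\tau_0+\eta^+/2]$, and $\eta$ by $\eta^+$. If $d\ge1$, we also adopt the refined intervals and increase $\lambda_i$ by one. Properties (S1)–(S4) continue to hold.

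### 3.4 Enlargement process

Now suppose that $\Delta\ge\eta^+/2$, with the maximum attained at $(a^*,j)$. We keep the old intervals $I_{ai}$ and counters $\lambda_i$. Every ball constructed below lies inside an old ball, so (4) applies to it, with a right side of at most $\kappa\Delta/12$.

*Step 1.* By (2), shrink each $U_a$ around $x_a$ so that a subinterval of $I_j$ of length at most $2\Delta$ encloses $b_j$. Refine these subintervals in parallel until their lengths are at most $\kappa\Delta/6$. Let $z_a$ be their midpoints.

*Step 2.* One of $\beta_{a^*j}-z_{a^*}$ and $z_{a^*}-\alpha_{a^*j}$ is at least $\Delta/2$. After changing the sign of $b_j$ and the associated data if necessary, assume it is the first.

By (3), we can choose a ball $U'$ around $x_{a^*}+hb_j$, inside the old $U_{a^*}$, on which $b_j$ is enclosed by $z_{a^*}+[\Delta/3,\eta]$. Refine this enclosure with $\psi(t)=\ln(t-z_{a^*})$ until it is contained in

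$$z_{a^*}+[S,(1+\kappa/4)S]\qquad\text{for some }S\ge\Delta/3 .$$

Call the resulting ball $U_{d+1}$.

*Step 3.* Compute $b_j'$ and $\tau_0$ by Lemma 3. Then (4) gives

$$|\langle\xi,b_j'\rangle-\tau_0|\le\frac{\kappa\Delta}{12}+\frac{\kappa\Delta}{12}\le\frac{\kappa S}2\qquad(\xi\in\partial f(U_a),\ a\le d),$$

$$|\langle\xi,b_j'\rangle-\tau_0-S|\le\frac{\kappa S}4+\frac{\kappa\Delta}{12}\le\frac{\kappa S}2\qquad(\xi\in\partial f(U_{d+1})).$$

Renumber so that $j=d+1$, and put $b_{d+1}:=b_j'/S$. This direction is enclosed by intervals of length $\kappa$, centered at $\tau_0/S$ on $U_0,\dots,U_d$ and at $\tau_0/S+1$ on $U_{d+1}$. Set $\pi(d+1):=a^*$ and $I_{d+1,i}:=I_{a^*i}$ for $i\le d$.

The two displayed estimates give (S4) for the new direction. For the new ball and the old directions, (S4) holds because $I_{a^*i}$ has length at most $\omega\le\kappa$. Properties (S1) and (S2) are inherited.

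*Step 4.* Refine the enclosures of $b_{d+1}$ on all balls until their lengths are at most $\omega$. Set $\lambda_{d+1}:=0$ and increase $d$ by one. Now (S3) also holds, and $\eta$ is unchanged.

Each round of this process uses at most $(n+1)(M+3)\le N$ values.

### 3.5 R-S algorithm

> **Algorithm 1.**
>
> 1. Start from the initial state of Section 3.2.
> 2. While $d<n$ and rounds remain, perform a regular round. If it is not successful, run the enlargement process.
> 3. Using the last complete state, return the vector $g$ determined by
> $$\langle g,b_i\rangle=\frac1{d+1}\sum_{a=0}^dc_{ai}\quad(i\le d),\qquad\langle g,b_j\rangle=\text{midpoint of }I_j\quad(j>d).$$

## 4 Convergence analysis

We first show that the uncertainty in the first $d$ directions contributes nothing to the error.

**Lemma 4.** *The output of Algorithm 1 satisfies*

$$\operatorname{dist}\big(g,\operatorname{conv}\partial f(B(0,\varepsilon))\big)\le\sqrt{n-d}\;\eta/2 .$$

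*Proof.* Choose $\xi_a\in\partial f(U_a)$. Put $p_a:=(\langle\xi_a,b_i\rangle)_{i\le d}$ and $c_a:=(c_{ai})_{i\le d}$, and let $\bar p$ and $\bar c$ be their averages over $a$.

By (S4), the matrix with columns $p_a-p_{\pi(a)}$ differs from the identity by a matrix with absolute column sums at most $1/2$. Hence there are numbers $t_a$ with

$$\bar c-\bar p=\sum_{a=1}^dt_a(p_a-p_{\pi(a)}),\qquad\sum_a|t_a|\le2\|\bar c-\bar p\|_1\le n\omega\le\frac1{d+1}.$$

Consequently,

$$\xi:=\frac1{d+1}\sum_{a=0}^d\xi_a+\sum_{a=1}^dt_a(\xi_a-\xi_{\pi(a)})$$

is a convex combination of the $\xi_a$, and $\langle g-\xi,b_i\rangle=0$ for $i\le d$. By (S1), the first $d$ coordinates of $g-\xi$ vanish. For $j>d$, its $j$-th coordinate equals $\langle g-\xi,b_j\rangle$, which has modulus at most $\eta/2$ by (S2). ∎

Next, we bound the time spent in the enlargement process.

**Lemma 5.** *An unsuccessful round and the enlargement that follows it take at most $21+3\log_2(nr)$ rounds.*

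*Proof.* Steps 1 and 4 each reduce lengths by a factor $24n$, so each takes at most $\lceil\log_2(24n)\rceil$ rounds. In Step 2, the initial $\psi$-length is

$$\ln(3\eta/\Delta)\le\ln(6M^\lambda)\le(r^2+3)\ln M\le4r^2M,$$

and the target is $\ln(1+\kappa/4)\ge1/(16n)$. This step takes at most $1+\lceil\log_2(64nr^2)\rceil$ rounds. Step 3 needs no evaluations. The total is at most $5+\log_2(36864\,n^3r^2)$, which proves the claim. ∎

We can now state the upper bound.

**Theorem 1.** *Let $n\ge2$ and $N\ge10n^2$. Suppose that $r\ge r_0:=n(22+3\log_2(nr))$, and put*

$$\delta_r:=\sqrt n\;M^{-(r-r_0)^2/(2(n-1))}.$$

*For every $f\in\mathcal F_n$ and $\varepsilon>0$, Algorithm 1 returns a vector within distance $\delta_r$ of $\operatorname{conv}\partial f(B(0,\varepsilon))$. Moreover,*

$$E_n(r,N)\le\delta_r\qquad\text{and}\qquad D_{n+1}(r,N)\le3\delta_r .$$

*Proof.* If $d=n$ is reached, the distance is zero by Lemma 4. If a round with $d=0$ succeeds, then $\eta\le2M^{-r^2}$ from then on, and Lemma 4 again gives the first claim.

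Otherwise, the final state has $d\le n-1$, and at most $n$ enlargements were started. By Lemma 5, the number $R$ of successful rounds satisfies $R\ge r-r_0+n$. Each of them increases one counter from some value $\lambda$ to $\lambda+1$ and multiplies $\eta$ by $M^{-\lambda}$. At the end, therefore, $\sum_i\lambda_i=R$, and by the Cauchy–Schwarz inequality,

$$\log_M\frac2\eta=\sum_{i=1}^d\frac{\lambda_i(\lambda_i-1)}2\ge\frac{R^2}{2(n-1)}-\frac R2\ge\frac{(r-r_0)^2}{2(n-1)} .$$

Lemma 4 now gives the first claim.

Every $\xi\in\partial f(B(0,\varepsilon))$ satisfies $f(y)\ge f(0)+\langle\xi,y\rangle-2\varepsilon$ for all $y$, and so does every convex combination of such vectors. Thus $\operatorname{err}(g,f)\le\delta_r+2\varepsilon$. The first round evaluates $f(0)$, so Lemma 1 turns the algorithm into an $(r,N)$-scheme for support functions on $\mathbb R^{n+1}$ with error at most $3(\delta_r+2\varepsilon)$. Let $\varepsilon\downarrow0$. ∎

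## 5 Lower bound analysis

In this section, we construct two disjoint polytopes in $\mathbb R^{n+1}$ whose support functions agree at all the queries of a given scheme. The answers define a polyhedron. We keep a thin slab that every facet crosses, and tilt and narrow the slab in each round.

The argument is a resisting oracle in the sense of [11]. Kerger [5] also chooses answers that preserve volume, and Kornowski [8] selects a generic direction by a union bound. The device used to balance the measures of cells is classical for discrete Monge–Ampère equations; see [13].

Fix $n\ge2$ and $r,N\ge1$. Write points of $\mathbb R^{n+1}$ as $(p,t)$ with $p\in\mathbb R^n$. Let $P:=[-1,1]^n$, and let $\mu$ be Lebesgue measure normalized by $\mu(P)=1$. For $A\subset\mathbb R^{n+1}$ and $\theta\in\mathbb R^n$, define the sections

$$A(\theta,t):=\{p:(p,\langle\theta,p\rangle+t)\in A\},\qquad A(\theta):=A(\theta,0).$$

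We begin by showing that a small tilt loses little volume.

**Lemma 6.** *Let $A\subset P\times\mathbb R$ be closed and convex, with $A(0,1)$ and $A(0,-1)$ nonempty. If $\|\theta\|_1\le\gamma<1/2$, then*

$$\mu(A(\theta))\ge(1-2\gamma)^{n+1}\mu(A(0)).$$

*Proof.* Let $\Gamma\subset A$ be a pyramid with base $A(0)\times\{0\}$ and apex at height $t=1$. Its volume with respect to $\mu\times dt$ is $\mu(A(0))/(n+1)$. Put $\zeta(p,t):=t-\langle\theta,p\rangle$, so that $|\zeta-t|\le\gamma$ on $A$.

We have $\zeta\le\gamma$ on the base and $\gamma<\zeta\le1+\gamma$ at the apex. In the volume-preserving coordinates $(p,\zeta)$, the set $\Gamma\cap\{\zeta\ge\gamma\}$ is therefore a pyramid of height at most one over $\Gamma(\theta,\gamma)$. It contains $\Gamma\cap\{t\ge2\gamma\}$, which is a copy of $\Gamma$ scaled by $1-2\gamma$. Comparing volumes gives

$$\mu(A(\theta,\gamma))\ge(1-2\gamma)^{n+1}\mu(A(0)).$$

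The same bound holds for $A(\theta,-\gamma)$. The Brunn–Minkowski inequality completes the proof. ∎

A *data set* is a finite set $X\subset\mathbb R^{n+1}\setminus\{0\}$ with values $v_x>0$, where no element is a positive multiple of another. We require $\pm e_1,\dots,\pm e_n\in X$, each with value one. Define

$$\Pi:=\{g:\langle g,x\rangle\le v_x\ \text{ for all }x\in X\}\subset P\times\mathbb R,\qquad F_x:=\{g\in\Pi:\langle g,x\rangle=v_x\},$$

$$G(g):=\max_{x\in X}\frac{\langle g,x\rangle}{v_x},\qquad C_x:=\Big\{g\in P\times\mathbb R:\frac{\langle g,x\rangle}{v_x}=G(g)\Big\}.$$

The *cell* $C_x$ is closed and convex, and it contains $F_x$. Since $G(p,t)\ge\|p\|_\infty$, every $(p,t)\in C_x$ with $p\ne0$ is a positive multiple of a point of $F_x$.

We use the constants

$$Q:=2n+rN,\qquad\gamma:=\frac1{16(n+1)r},\qquad c:=1-\frac1{8r},\qquad\nu:=\frac{\gamma}{2nQ^n}.$$

Starting from $V_0:=1/(8n)$ and $W_0:=\eta_0:=1$, define

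$$V_l:=\frac{cV_{l-1}}{N+1},\qquad W_l:=cW_{l-1}-V_{l-1},\qquad\eta_l:=\frac{\nu}{4n}V_l^{1/(n-1)}\eta_{l-1}.$$

Bernoulli's inequality gives $(1-2\gamma)^{n+1}\ge c$ and $c^r\ge7/8$. Hence, for $l\le r$,

$$V_l\ge\frac{(N+1)^{-l}}{10n},\qquad W_l\ge\frac78-2V_0\ge\frac34.\tag{5}$$

A data set is *$l$-admissible with tilt $\theta$* if, for every $x\in X$,

$$F_x(\theta,\eta_l)\neq\emptyset,\quad F_x(\theta,-\eta_l)\ne\emptyset,\quad\mu(C_x(\theta))\ge V_l,\quad\mu(\Pi(\theta))\ge W_l.\tag{6}$$

The initial set $\{\pm e_1,\dots,\pm e_n\}$ is $0$-admissible with tilt $0$. The next lemma answers one round of queries.

**Lemma 7.** *Let $1\le l\le r$, and let $X$ be $(l-1)$-admissible with tilt $\theta$. Obtain $X'$ by adding at most $N$ nonzero directions, so that $|X'|\le Q$ and no element is a positive multiple of another. Then one can assign values to the new directions, leaving the old values unchanged, so that $X'$ is $l$-admissible with a tilt within $\ell_1$-distance $\gamma$ of $\theta$.*

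*Proof.* Consider the linear map $T(p,t):=(p,\langle\theta,p\rangle+\eta_{l-1}t)$. Replacing each direction $x$ by $T^\top x$ fixes $\pm e_1,\dots,\pm e_n$ and replaces $\Pi,F_x,C_x$ by their preimages under $T$. Moreover,

$$(T^{-1}A)(\theta',t)=A(\theta+\eta_{l-1}\theta',\ \eta_{l-1}t).$$

Since $\eta_{l-1}\le1$, it suffices to treat the case $\theta=0$ and $\eta_{l-1}=1$.

*Step 1: choosing the tilt.* Whatever values are assigned, each edge of the new polyhedron is orthogonal to $n$ linearly independent elements of $X'$. There are thus at most $Q^n$ possible edge directions $w=(w',w'')\in\mathbb R^n\times\mathbb R$, up to scaling.

Draw $\theta'$ uniformly from $[-\gamma/n,\gamma/n]^n$, and put $\zeta(p,t):=t-\langle\theta',p\rangle$. For a given $w$, the inequality

$$|\zeta(w)|\ge\nu\|w'\|_\infty\tag{7}$$

fails with probability at most $n\nu/\gamma$. To see this when $w'\neq0$, condition on all coordinates of $\theta'$ except one at which $|w'_i|$ is largest. Hence (7) holds for all possible edge directions with probability at least $1/2$.

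For $x=(y,s)\in X'$, let $\ell_x(p):=\langle p,y+s\theta'\rangle$. The map $x\mapsto\ell_x$ has kernel $\mathbb R(-\theta',1)$. Since $n+1\ge3$, almost surely this kernel is not contained in the span of any two elements of $X'$. In that case the forms $\ell_x$ are nonzero, and none is a positive multiple of another.

Fix $\theta'$ with both properties. By Lemma 6, the old sets satisfy

$$\mu(C_x(\theta'))\ge cV_{l-1}=(N+1)V_l,\qquad\mu(\Pi(\theta'))\ge cW_{l-1}.\tag{8}$$

*Step 2: choosing the answers.* Let $v$ be the vector of new values. For a new direction $x$, let $m_x(v)$ be the measure of $C_x(\theta')$. This is the part of $P$ where $\ell_x/v_x$ is the largest of the forms. The forms are pairwise distinct, so ties have measure zero and $m_x$ is continuous. Because $G\ge0$, decreasing $v_x$ cannot enlarge any other cell.

Choose $\bar v$ so large that all $m_x$ vanish when every new value equals $\bar v$. Consider the nonempty set

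$$\mathcal V:=\{v:\ 0<v_x\le\bar v\ \text{ and }\ m_x(v)\le V_l\ \text{ for every new }x\}.$$

As $v_x\downarrow0$, the part of $P$ where $\ell_x/v_x$ exceeds all the old forms has measure tending to $1/2$. This part is covered by new cells, whose total measure on $\mathcal V$ is at most $NV_l\le1/16$. Thus the values are bounded away from zero on $\mathcal V$, and $\mathcal V$ is compact.

Choose $v\in\mathcal V$ minimizing $\sum_xv_x$. If some $m_x(v)<V_l$, we could decrease $v_x$ slightly and remain in $\mathcal V$. Hence every new cell has a section of measure exactly $V_l$.

The sections of the old cells and of $\Pi$ lose only points lying in new cells, so each loses measure at most $NV_l\le V_{l-1}$. Together with (8), this proves the two measure conditions in (6). From now on, all sets refer to the new data.

*Step 3: the faces cross a slab.* Fix $x\in X'$. Since $C_x(\theta')$ has positive measure, $F_x(\theta')$ is nonempty.

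For $p\in F_x(\theta')$, the section $\Pi(\theta')$ lies in the half-space $\{\ell_x\le\ell_x(p)\}$, which contains exactly half of the cube $P+p$. By (5),

$$\frac34\le\mu(\Pi(\theta'))\le\frac12+\mu\big(P\setminus(P+p)\big)\le\frac12+\frac{\|p\|_1}2 .$$

Thus $\|p\|_\infty\ge1/(2n)$. It follows that

$$C_x(\theta')\subset\{sp:\ 0\le s\le2n,\ p\in F_x(\theta')\}.\tag{9}$$

Let $H:=\sup_{F_x}\zeta\ge0$, and suppose that $H$ is finite. Any line in $P\times\mathbb R$ is vertical, and $\zeta$ is unbounded on it, so $F_x$ contains no line. Hence $H$ is attained at a vertex $z=(z',z'')$.

For $p\in F_x(\theta')$, the vector $(p,\langle\theta',p\rangle)-z$ is a sum of vectors $w$ along edges leaving $z$. Each of these has $\zeta(w)\le0$, so (7) gives $-\zeta(w)\ge\nu\|w'\|_\infty$. Summing, we obtain

$$\|p-z'\|_\infty\le H/\nu .$$

By (9), the section $C_x(\theta')$ therefore lies within $\ell_\infty$-distance $\rho:=2nH/\nu$ of a line through the origin.

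Permute coordinates so that this line has direction $(1,k_2,\dots,k_n)$ with $|k_i|\le1$. Every $q\in C_x(\theta')$ then satisfies $|q_1|\le1$ and $|q_i-k_iq_1|\le2\rho$ for $i\ge2$. Consequently,

$$V_l\le\mu(C_x(\theta'))\le(2\rho)^{n-1},\qquad\text{and so}\qquad H\ge\frac{\nu}{4n}V_l^{1/(n-1)}=\eta_l .$$

Whether $H$ is finite or infinite, convexity now gives $F_x(\theta',\eta_l)\ne\emptyset$. The same argument with $-\zeta$ gives $F_x(\theta',-\eta_l)\ne\emptyset$. ∎

Iterating this lemma yields the principal result.

**Theorem 2.** *For all $n\ge2$ and $r,N\ge1$,*

$$\min\{E_n(r,N),\,D_{n+1}(r,N)\}\ \ge\ (2n+rN)^{-(n+10)r}\,(N+1)^{-\frac{r(r+1)}{2(n-1)}} .$$

*The bound already holds for maxima of at most $2n+rN$ affine functions, and for polytopes with at most that many vertices.*

*Proof.* Consider a scheme that evaluates a support function on $\mathbb R^{n+1}$. In each round, apply Lemma 7 and answer the query $x$ by $v_x/\sqrt{n+1}$. Answer the zero query, and positive multiples of recorded directions, by homogeneity. If the scheme stops early, add empty rounds. The final data set is $r$-admissible with a tilt satisfying $\|\theta\|_1\le r\gamma\le1/2$.

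Put $u:=(-\theta,1)$, so that $\|u\|\le2$. By (6), we can choose $g_x^\pm\in F_x$ with $\langle g_x^\pm,u\rangle=\pm\eta_r$. Define

$$K_\pm:=\frac1{\sqrt{n+1}}\operatorname{conv}\{g_x^\pm:x\in X\}.$$

Since $\eta_r\le1/2$, all coordinates of $g_x^\pm$ lie in $[-1,1]$, and hence $K_\pm\subset B(0,1)$. All these points belong to $\Pi$, and $g_x^\pm\in F_x$. Therefore both support functions agree with every answer, and the scheme returns the same vector for $K_+$ and $K_-$.

The two polytopes lie in parallel hyperplanes at distance at least $\eta_r/\sqrt{n+1}$. Every vector is thus at distance at least $\eta_r/(2\sqrt{n+1})$ from one of them.

For a scheme on $\mathcal F_n$, treat a query $y$ as the direction $(1,y)$ and use the same construction. The functions $f_\pm:=\sigma_{K_\pm}(1,\cdot)$ produce the same output $g$. Also $f_+(0)=f_-(0)$, because $e_1\in X$. By Lemma 1, one of them satisfies

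$$\operatorname{err}(g,f_\pm)\ge\frac{\eta_r}{6\sqrt{n+1}} .$$

It remains to estimate $\eta_r$. From (5) and $10n\le20^{n-1}$,

$$\frac{\eta_l}{\eta_{l-1}}\ge\frac{\nu}{80n}(N+1)^{-l/(n-1)} .$$

We have $Q\ge5$, $n^2\le Q^2/4$ and $(n+1)r\le Q^2/4$. Hence

$$\frac{80n}{\nu}=2560\,n^2(n+1)\,r\,Q^n\le160\,Q^{n+4}\le Q^{n+8}.$$

Multiplying over $l=1,\dots,r$ and using $6\sqrt{n+1}\le Q^2$ completes the proof. ∎

In particular, no deterministic scheme obtains an exact subgradient of every convex function of three or more variables from a bounded number of directional derivatives. Combining the two theorems gives the precise order of the cost.

**Corollary 1.** *Fix $n\ge2$ and $N\ge1$. Let $r(\delta,N)$ be the least number of rounds that guarantees error at most $\delta$, either on $\mathcal F_n$ or for support functions on $\mathbb R^{n+1}$. As $\delta\to0$,*

$$r(\delta,N)\ge(1-o(1))\sqrt{\frac{2(n-1)\ln(1/\delta)}{\ln(N+1)}} .$$

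*If $N\ge10n^2$, then also*

$$r(\delta,N)\le(1+o(1))\sqrt{\frac{2(n-1)\ln(1/\delta)}{\ln(N/(6n^2))}} .$$

*The least total number of evaluations is $r(\delta,1)=\Theta\big(\sqrt{\ln(1/\delta)}\big)$, with constants depending on $n$.*

*Proof.* By Theorem 2, error at most $\delta$ requires

$$\ln(1/\delta)\le\frac{r^2}{2(n-1)}\ln(N+1)+O(r\ln(r+1)).$$

This forces $r\to\infty$ and gives the first bound. The second follows from Theorem 1, since $r_0=O(\ln r)$ and $M\ge N/(6n^2)$. Finally, a scheme with $10n^2$ evaluations per round can be run one evaluation at a time. ∎

## 6 Difference gradients in the B-GS method

Two examples show how the sampled and unsampled gradients of B-GS differ. Let $\nabla_hf(x)$ be the vector with components $(f(x+he_i)-f(x))/h$.

### Example 1.

We first recall why sampling removes the dependence of the cost on $\delta$. The argument is known; compare [9].

Let $f\in\mathcal F_n$, let $s$ be uniform in $B(0,\varepsilon)$, and let $0<h<\varepsilon$. By convexity, almost surely

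$$0\le(\nabla_hf(s))_i-\partial_if(s)\le\partial_if(s+he_i)-\partial_if(s).$$

The laws of $s$ and $s+he_i$ have total variation distance at most $1-(1-h/\varepsilon)^n\le nh/\varepsilon$. The right side therefore has expectation at most $2nh/\varepsilon$, and

$$\mathbb E\operatorname{err}(\nabla_hf(s),f)\le2\varepsilon+2n^2h/\varepsilon .$$

With sampling, one round of $n+1$ evaluations thus achieves any prescribed expected accuracy. By Theorem 2, no fixed number of evaluations achieves every accuracy deterministically when $n\ge2$.

### Example 2.

We now run B-GS as implemented in [10, Section 5], where the differentiability checks are omitted and the initial sampling radius is one. We use $m\ge1$ samples, a stopping tolerance below $1/4$, and $\nabla_hf$ in place of $\nabla f$. Take

$$f(x)=\max\{-x_1,-x_2,-R\},\qquad R\ge3,$$

and start from $x^0=(a,0)$, where $0<h<a\le1/2$. We claim that, with probability at least

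$$1-(3/4)^m-2mh,$$

the method stops after one step at a point whose value exceeds the minimum by at least $R-1$.

The constant piece is inactive at all the points involved. The forward difference is therefore exact outside the strip $|x_1-x_2|\le h$, and in particular at $x^0$. A sample from a unit disc falls in this strip with probability at most $2\sqrt2h/\pi<h$. A sample around $x^0$ satisfies $x_1<x_2$ with probability at least $1/2-\sqrt2a/\pi>1/4$. With the stated probability, the first two samples of size $m$ both avoid the strip, and the first contains a point with $x_1<x_2$.

On this event, the first model is $\max\{-x_1,-x_2\}$. Minimizing it with the proximal term $\|x-x^0\|^2/2$ gives

$$x^1=\Big(\frac{1+a}2,\frac{1+a}2\Big).$$

The stationarity measure at $x^0$ is at least $\|x^1-x^0\|^2/2\ge1/4$, so the method does not stop there. The model is exact at $x^1$, so the step is accepted and the radius remains one.

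Now $\nabla_hf(x^1)=0$, and the linearization at the current point has error zero. The sampled gradients are exact, so their linearization errors are nonnegative. The dual subproblem therefore has optimal value zero. At radius one this value equals the stationarity measure, and the method stops, although $f(x^1)-\min f\ge R-1$.

This example does not conflict with the convergence analysis in [10], which assumes exact gradients. It shows that the tolerance to forward differences observed there does not hold in general, however small $h$ is.

## 7 Conclusion

In every fixed dimension $n\ge2$, computing one linearization of accuracy $\delta$ from exact function values takes $\Theta\big(\sqrt{\log(1/\delta)}\big)$ deterministic evaluations in the worst case. For a fixed batch size $N\ge10n^2$, the ratio of our asymptotic upper and lower bounds on the number of rounds tends to one as $N$ grows. The same law governs the recovery of a subgradient from directional derivatives in dimension three or more.

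Two questions remain open. The constants in our bounds on the total number of evaluations differ by a factor of order $n^2$, so the dependence on the dimension is not determined. Also, Algorithm 1 uses rapidly shrinking balls and exact values, and we have not determined how much of its rate survives at a given precision.
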